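# Multidimensional Scaling using Alternating Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Metric multidimensional scaling recovers $n$ points in $\mathbb R^d$ from some of their pairwise distances. The standard algorithm, SMACOF, alternates between estimating the missing *directions* between the points and solving a least squares problem for the points. Although it is about fifty years old, we know of no guarantee that it finds the true configuration from incomplete data.

We give such a guarantee for random point clouds, working in the true dimension with a single set of measurements. For every fixed $d\ge2$ and a class of rotation invariant laws that includes the ball and the sphere, SMACOF started from classical scaling recovers the points exactly from $O(n\log n)$ random distances. This order is optimal. For points on a sphere of dimension above an absolute constant, we prove more. With $O(n(d^2+\log n))$ distances, the raw stress has no spurious local minimum, and SMACOF succeeds from almost every starting point.

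## 1 Introduction

We study the recovery of points $z_1,\dots,z_n\in\mathbb R^d$, up to a rigid motion, from the distances
$$y_{ij}=|z_i-z_j|,\qquad ij\in E,$$
where each pair belongs to $E$ independently with probability $p$. The problem arises in data embedding, sensor localization and molecular conformation.

The classical approach minimizes Kruskal's *raw stress* [14],
$$\sum_{ij\in E}\big(|x_i-x_j|-y_{ij}\big)^2, \tag{1}$$
by the SMACOF iteration of Guttman [12] and de Leeuw [6]. Each step decreases the stress. However, (1) is neither convex nor smooth, it can have non-global minima [26], and in experiments the outcome depends on the starting point [3].

Recovery guarantees have therefore been proved for other methods, which square the distances and complete a low-rank matrix (Section 1.1). To our knowledge it has remained open whether stress minimization itself recovers the points from few distances. We show that it does for random point clouds.

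**Our contribution:**

- For every fixed $d\ge2$ and every *round* law (Section 2), SMACOF started from classical scaling converges to the true configuration once $np\ge C\log n$. Below a constant multiple of $\log n$, some point has no measurement at all.
- For the uniform law on the sphere with $d\ge d_0$ and $np\ge C(d^2+\log n)$, every local minimizer of (1) is a rigid copy of the truth. No extra dimension or penalty term is needed. SMACOF then succeeds from a random start, which is the default in scikit-learn [21].
- On the sphere, $O(n(d^2+\log n))$ distances therefore suffice for all $d\ge2$. This is optimal for $d\le\sqrt{\log n}$. For $1\ll d\ll\log n$ it is smaller than the bounds we know for any efficient method, convex ones included.

**Difference from standard SMACOF:** The iteration divides by the current distances. We guard against division by zero by adding $\tau^2$ to both the current and the measured squared distances. The number $\tau>0$ may be arbitrarily small, and it introduces no bias. Our statements about local minima also hold for $\tau=0$, that is, for (1) itself.

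We prove a geometric rate once the stress is below $1$. For the plain iteration we do not bound the time needed to reach that level. A variant with eigenvector steps reaches it in polynomial time. The data are noiseless, and we do not compute $d_0$.

Section 2 fixes notation and Section 3 describes the algorithm. Section 4 treats the spectral start, Section 5 the random start, and Section 6 the running time.

### 1.1 Related Work

**Stress Minimization:** De Leeuw studied convergence of SMACOF to stationary points and its local rate [6, 8]. He also showed that the stress is differentiable at local minima [7]. Minimizing a weighted stress is NP-hard for general data [9].

**Distance Geometry via Matrix Completion:** Tasissa and Lai [25] analyze a semidefinite program. Non-convex methods for squared distances include Riemannian descent [24], reweighted least squares with a local guarantee [11], and projected gradient descent [19]. General matrix completion [4, 13, 30] is also relevant, because the matrix of squared distances has rank at most $d+2$. The threshold for uniqueness in fixed dimension is known [18].

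**Benign Landscapes:** Ge, Lee and Ma [10] rule out spurious minima in matrix completion after adding a penalty on large rows. The work closest to Section 5 is that of Criscitiello, McRae, Rebjock and Boumal [5]. They treat the squared-distance version of (1) with all pairs observed, and rule out spurious minima after enlarging the dimension. We use their device of averaging the Hessian over rank-one directions. The tangent projections in Lemma B.2 are a similar device from synchronization [20].

**Phase Retrieval:** A distance is a linear measurement whose direction has been lost. For missing phases, Netrapalli, Jain and Sanghavi [22] analyze a spectral start followed by alternating minimization, and Waldspurger [29] removes their resampling. We use this two-stage scheme, and the bound of [22] on the change in a normalized vector.

## 2 Notation

Configurations are $n\times d$ matrices, such as $Z$, $X$ and $H=X-Z$, with rows $z_i,x_i,h_i$. For any such matrix we write $x_{ij}=x_i-x_j$. We use $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. The Frobenius distance from $Z$ to the nearest rigid copy of $X$ is $\mathrm{dist}(X,Z)$.

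The graph $E$ has adjacency matrix $A$, Laplacian $L$, neighborhoods $N(i)$ and degrees $D_i$. We set $\Delta=np$. The edges inside a vertex set $U$ form $E(U)$. The letters $C,c$ denote positive absolute constants that may change from line to line.

The points are independent with law $\mu$, and independent of $E$. We call $\mu$ **round** if it is rotation invariant, is supported in the unit ball, has no atom at $0$, and has $\omega:=\mathbb E|z|^2\ge1/4$.

## 3 Algorithm

For $\tau\in[0,1]$ define
$$r_{ij}=\sqrt{|x_{ij}|^2+\tau^2},\qquad \delta_{ij}=\sqrt{y_{ij}^2+\tau^2},\qquad \sigma(X)=\sum_E(r_{ij}-\delta_{ij})^2 .$$
We often drop the indices and write $\sigma$ for $\sigma(X)$. The stress $\sigma(X)$ is the minimum of
$$\sum_E\big|(x_{ij},\tau)-\delta_{ij}u_{ij}\big|^2 \tag{2}$$
over unit vectors $u_{ij}\in\mathbb R^{d+1}$. SMACOF minimizes (2) alternately over the directions and the points.

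> **Algorithm 1 (SMACOF from classical scaling).**
> 1. Let $\widehat D_{ij}=A_{ij}y_{ij}^2/p$ and $J=I-\mathbf 1\mathbf 1^T/n$. Choose a centered $X$ such that $XX^T$ is the best positive semidefinite approximation of $-\frac12J\widehat DJ$ with rank at most $d$.
> 2. Let $X^0$ be $X$ plus a uniformly random centered matrix of Frobenius norm at most $1$.
> 3. For $t=0,1,\dots$, set $u_{ij}=(x^t_{ij},\tau)/r_{ij}$, and let $X^{t+1}$ be the centered minimizer of (2).

Suppose that all $r_{ij}>0$. Put $b_{ij}=\delta_{ij}/r_{ij}$ and $e_{ij}=x_{ij}/r_{ij}$. Let $L_b$ be the Laplacian with weights $b_{ij}$, and let $K=L-L_b$. Then
$$\tfrac12\nabla\sigma=KX,\qquad \mathrm{Hess}(V):=\tfrac12\nabla^2\sigma[V,V]=\sum_E\Big[(1-b)|v_{ij}|^2+b\langle e,v_{ij}\rangle^2\Big].$$
Step 3 is the map $\Gamma(X)=L^\dagger L_bX$. For centered $X$ it equals $X-L^\dagger KX$. With the directions held fixed, (2) is a quadratic upper bound on $\sigma$ that is tight at $X$. Hence
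$$\sigma(X)-\sigma(\Gamma X)\ge\langle KX,L^\dagger KX\rangle. \tag{3}$$

We call $X$ **nearly critical** if all $r_{ij}>0$ and, with $\xi=n^{-3}$,
$$\|KX\|_F\le\xi,\qquad \mathrm{Hess}(V)\ge-\xi\|V\|_F^2\quad\text{for all }V.$$

Every local minimizer is nearly critical, even when $\tau=0$ [7]. Indeed, all $\delta_{ij}>0$ almost surely. If $r_{ij}=0$, then
$$\sigma(X+V)+\sigma(X-V)-2\sigma(X)\le2\langle V,LV\rangle-4\delta_{ij}|v_{ij}|,$$
which is negative for suitable small $V$.

## 4 Main Results: Analysis

Table 1 compares our guarantees with earlier ones.

| Method | Number of distances | Search dimension | Start |
|---|---|---|---|
| Semidefinite program [25] | $O(nd\log^2n)$ | $n$ | convex |
| Nuclear norm, unsymmetric sampling [30] | $O(nd\log n)$ | $n$ | convex |
| Projected gradient [19] | $O(nd^3\log n)$ | $d$ | spectral |
| Squared stress, isotropic points [5] | all pairs | $O(d+\log n)$ | no spurious minima |
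| SMACOF, round law, fixed $d\ge2$ | $O(n\log n)$ | $d$ | spectral |
| SMACOF, sphere, $d\ge d_0$ | $O(n(d^2+\log n))$ | $d$ | almost any |

*Table 1: Incoherence parameters and condition numbers are treated as constants.*

In this section $d\ge2$ and $\mu$ is round. We assume $\Delta\ge C_\mu\log n$ and $0\le\tau\le\tau_\mu$, where the positive constants $C_\mu,\tau_\mu$ depend only on $\mu$. All the theorems hold on one event of probability at least $1-1/n$, given by Lemma A.1.

The argument has three parts. The starting point has moderately small stress. Very small stress decays geometrically. Between these two levels there is no nearly critical point.

**Theorem 4.1.** *The starting point of Algorithm 1 satisfies $\sigma(X^0)\le Cnd^2$.*

**Theorem 4.2.** *If $\sigma(X)\le1$ and all $r_{ij}>0$, then*
$$\sigma(\Gamma X)\le(1-c/d)\,\sigma(X),\qquad \mathrm{dist}(X,Z)^2\le\sigma(X).$$

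**Theorem 4.3.** *There is $c_\mu>0$, depending only on $\mu$, such that no nearly critical $X$ satisfies $1<\sigma(X)\le c_\mu n\Delta$.*

Theorem 4.1 is proved in Appendix A.2.

*Proof of Theorems 4.2 and 4.3.* We use two estimates, Lemmas A.3 and A.4. In both theorems, after a rigid motion of $X$,
$$\frac\Delta d\|H\|_F^2\le C_1\sigma, \tag{4}$$
$$\langle KX,H\rangle\ge\frac\sigma4-9\Delta\sum_{i:|h_i|>\eta}|h_i|^2. \tag{5}$$
Here $C_1$ is absolute and $\eta>0$ depends only on $\mu$.

If $\sigma\le1$, then (4) gives $\|H\|_F^2\le\min(\eta^2,\sigma)$, so the sum in (5) is empty. Now (4), (5) and Cauchy–Schwarz give $\|KX\|_F^2\ge c\Delta\sigma/d$. Since $\|L\|\le3\Delta$, (3) proves Theorem 4.2.

Next suppose that $X$ is nearly critical and $1<\sigma\le c_\mu n\Delta$. Take $\gamma$ from Lemma 4.4 below, and set $c_\mu=\gamma^2/(4C_1d)$. Let $m_i$ be the average of $|h_j|$ over $j\in N(i)$, and let $\bar m$ be the average over all $j$. By (4), $\bar m\le\gamma/2$.

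Apply near criticality to perturbations of row $i$ alone. Together with property (R4) of Lemma A.1, this gives the hypotheses of Lemma 4.4 whenever $m_i\le\gamma$. Thus $|h_i|>\eta$ implies $m_i>\gamma$.

The gradient condition in row $i$ also gives $|h_i|\le m_i+6$. So whenever $|h_i|>\eta$,
$$|h_i|\le7m_i/\gamma\le14(m_i-\bar m)/\gamma .$$
By the spectral gap of the graph, $\sum_i(m_i-\bar m)^2\le C\|H\|_F^2/\Delta$; see (8). Hence, for $C_\mu$ large,
$$9\Delta\sum_{|h_i|>\eta}|h_i|^2\le\frac{C}{\gamma^2}\|H\|_F^2\le\frac\sigma8 .$$
Then (5) gives $\sigma/8\le\xi\|H\|_F\le\xi\sqrt\sigma$, which contradicts $\sigma>1$. ∎

**Intuition and key challenge:** Small stress does not place every point near its true position. The map $\Gamma$ is also very sensitive when two points nearly collide, so it is hard to follow individual points along the iteration. We instead examine where the iteration can stop.

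The next lemma says that a point cannot be trapped in a wrong place while its neighbors are accurate. Trapped points therefore have unusually inaccurate neighborhoods. In an expander, such points carry only a small share of the total error.

**Lemma 4.4.** *Let $\mu$ be round, $d\ge2$ and $\eta>0$. There is $\gamma\in(0,1)$ with the following property. Let $\tau\le\gamma$, and let $z$ and finitely many $z_j$ lie in the unit ball. For $x,x_j\in\mathbb R^d$ put*
$$r_j=\sqrt{|x-x_j|^2+\tau^2},\qquad\delta_j=\sqrt{|z-z_j|^2+\tau^2},\qquad e_j=(x-x_j)/r_j,$$
*where all $r_j>0$. Suppose that:*

1. *the empirical law of the $z_j$ is within $\gamma$ of $\mu$ in the Wasserstein distance $W_1$, and $\mathrm{avg}_j|x_j-z_j|\le\gamma$;*
2. *$|\mathrm{avg}_j(x-x_j-\delta_je_j)|\le\gamma$;*
3. *$\mathrm{avg}_j\,(\delta_j/r_j)(1-\langle e_j,v\rangle^2)\le1+\gamma$ for every unit vector $v$.*

*Then $|x-z|\le\eta$.*

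The proof is in Appendix A.4. The three theorems together give exact recovery.

**Theorem 4.5.** *Let $0<\tau\le\tau_\mu$. With probability one over Step 2, the iterates of Algorithm 1 converge to a rigid copy of $Z$. From some iteration on, each step multiplies the stress by at most $1-c/d$.*

*Proof.* We use two published results.

- [1, Theorem 3.2]: Let $f$ be real analytic. A bounded sequence converges if $f(x_t)-f(x_{t+1})\ge c|\nabla f(x_t)||x_{t+1}-x_t|$ for all $t$, and if $f(x_{t+1})=f(x_t)$ implies $x_{t+1}=x_t$.
- [16, Theorem 2]: Let $g$ be a $C^1$ map whose Jacobian is everywhere invertible. The points whose orbits converge to a fixed point at which the Jacobian has spectral radius greater than $1$ form a null set.

Work in the space of centered configurations. For $\tau>0$ the stress is analytic. By Appendix A.1, the iterates are bounded and the eigenvalues of $L$ lie in $[\Delta/2,3\Delta]$. So (3) and the first result show that the iterates converge. The limit $X^\infty$ is a fixed point of $\Gamma$.

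The Jacobian of $\Gamma$ is $L^\dagger$ times the Hessian of $\sum_E\delta_{ij}r_{ij}$. That Hessian is positive definite, because $|e_{ij}|<1$ and the graph is connected. The Jacobian also equals $I-\frac12L^\dagger\nabla^2\sigma$. By the second result, $\nabla^2\sigma(X^\infty)\succeq0$ almost surely.

Thus $X^\infty$ is nearly critical. By Theorem 4.1, its stress is at most $Cnd^2\le c_\mu n\Delta$. Theorem 4.3 gives $\sigma(X^\infty)\le1$. Theorem 4.2 then gives $\sigma(X^\infty)=0$ and $\mathrm{dist}(X^\infty,Z)=0$, as well as the rate. ∎

## 5 Random Initialization

On the sphere in large dimension, Theorem 4.3 holds with no upper bound on the stress. The spectral step can then be dropped.

**Theorem 5.1.** *There are absolute constants $d_0,C,\tau_0>0$ with the following property. Let $\mu$ be uniform on the unit sphere, $d\ge d_0$ and $np\ge C(d^2+\log n)$. With probability at least $1-1/n$, the following hold for every $\tau\in[0,\tau_0]$.*

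1. *Theorem 4.2 holds, and every nearly critical $X$ has $\sigma(X)\le1$.*
2. *Every local minimizer of $\sigma$ over $\mathbb R^{n\times d}$ is a rigid copy of $Z$.*
3. *If $\tau>0$, the iteration $X^{t+1}=\Gamma(X^t)$ converges to a rigid copy of $Z$ from Lebesgue almost every start.*

The proof compares two bounds on the stress at a nearly critical point. Moving the points tangentially gives an upper bound, and the spectral gap gives a lower bound. These are compatible only if $X$ has nearly lost some of its dimensions. In that case we move the points into the lost dimensions and find negative curvature. Appendix B contains the proof.

For the finitely many $d<d_0$, we apply Theorem 4.5 instead.

**Corollary 5.2.** *There are absolute constants $C,\tau_1>0$ with the following property. Let the points be uniform on the unit sphere of $\mathbb R^d$, with $d\ge2$. If $np\ge C(d^2+\log n)$ and $0<\tau\le\tau_1$, then Algorithm 1 converges to a rigid copy of $Z$ with probability at least $1-1/n$.*

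We do not know whether Theorem 5.1 holds for $d=2,3$, or whether $d^2$ can be replaced by $d$.

## 6 Running Time

A standard negative curvature step prevents long delays near saddle points.

> **Algorithm 2 (SMACOF with eigenvector steps).** If $\sigma(X)>1$ and $\|KX\|_F\le\xi$, let $V$ be a unit bottom eigenvector of the Hessian. Move to the better of $X\pm tV$, where $t=\xi\tau^2/(36\Delta)$. Otherwise move to $\Gamma(X)$. Repeat.

**Corollary 6.1.** *Let $\tau>0$. Start from $X^0$ in the setting of Theorem 4.5, or from any point in the setting of Theorem 5.1. For $0<\alpha<1$, Algorithm 2 reaches $\mathrm{dist}(X,Z)\le\alpha$ within $O(n^{13}\tau^{-4}+d\log(1/\alpha))$ steps.*

*Proof.* At an eigenvector step, $X$ is not nearly critical, so $\mathrm{Hess}(V)<-\xi$. Along $V$ we have $|r_{ij}'''|\le3|v_{ij}|^3/\tau^2$, and hence $|\sigma'''|\le108\Delta/\tau^2$. The step therefore lowers $\sigma$ by at least $\xi t^2/2\ge cn^{-11}\tau^4$.

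While $\sigma>1$, every other step lowers $\sigma$ by at least $\xi^2/(3\Delta)$, by (3). After the first step $\sigma\le Cn\Delta$, by Appendix A.1. Once $\sigma\le1$, Theorem 4.2 applies. ∎

We have not tried to optimize the exponent.

## References

[1] P.-A. Absil, R. Mahony, B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.*, 2005.

[2] S. Bhojanapalli, P. Jain. Universal matrix completion. *ICML*, 2014.

[3] K. Börsig, U. Brandes, B. Pasztor. Stochastic gradient descent works really well for stress minimization. arXiv:2008.10376.

[4] J.-F. Cai, X. Lu, J. You. Near-optimal nonconvex matrix completion. arXiv:2609.17048.

[5] C. Criscitiello, A. McRae, Q. Rebjock, N. Boumal. Sensor network localization has a benign landscape after low-dimensional relaxation. Preprint, 2025.

[6] J. de Leeuw. Applications of convex analysis to multidimensional scaling. In *Recent Developments in Statistics*, 1977.

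[7] J. de Leeuw. Differentiability of Kruskal's stress at a local minimum. *Psychometrika*, 1984.

[8] J. de Leeuw. Convergence of the majorization method for multidimensional scaling. *J. Classification*, 1988.

[9] E. Demaine, A. Hesterberg, F. Koehler, J. Lynch, J. Urschel. Multidimensional scaling: approximation and complexity. *ICML*, 2021.

[10] R. Ge, J. D. Lee, T. Ma. Matrix completion has no spurious local minimum. *NeurIPS*, 2016.

[11] I. Ghosh, A. Tasissa, C. Kümmerle. Sample-efficient geometry reconstruction from Euclidean distances using non-convex optimization. arXiv:2410.16982.

[12] L. Guttman. A general nonmetric technique for finding the smallest coordinate space for a configuration of points. *Psychometrika*, 1968.

[13] R. Keshavan, A. Montanari, S. Oh. Matrix completion from a few entries. *IEEE Trans. Inf. Theory*, 2010.

[14] J. B. Kruskal. Multidimensional scaling by optimizing goodness of fit to a nonmetric hypothesis. *Psychometrika*, 1964.

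[15] M. Ledoux. *The Concentration of Measure Phenomenon*. AMS, 2001.

[16] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, B. Recht. First-order methods almost always avoid strict saddle points. *Math. Program.*, 2019.

[17] J. Lei, A. Rinaldo. Consistency of spectral clustering in stochastic block models. *Ann. Statist.*, 2015.

[18] A. Lew, E. Nevo, Y. Peled, O. Raz. Sharp threshold for rigidity of random graphs. *Bull. London Math. Soc.*, 2023.

[19] Y. Li, X. Sun. Euclidean distance matrix completion via asymmetric projected gradient descent. Preprint, 2025.

[20] A. McRae, N. Boumal. Benign landscapes of low-dimensional relaxations for orthogonal synchronization on general graphs. *SIAM J. Optim.*, 2024.

[21] Multidimensional scaling by stochastic gradient descent. arXiv:2612.16898.

[22] P. Netrapalli, P. Jain, S. Sanghavi. Phase retrieval using alternating minimization. arXiv:1306.0160.

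[23] S. Tu, R. Boczar, M. Simchowitz, M. Soltanolkotabi, B. Recht. Low-rank solutions of linear matrix equations via Procrustes flow. *ICML*, 2016.

[24] C. Smith, H. Cai, A. Tasissa. Riemannian optimization for non-convex Euclidean distance geometry with global recovery guarantees. arXiv:2410.06376.

[25] A. Tasissa, R. Lai. Exact reconstruction of Euclidean distance geometry problem using low-rank matrix completion. *IEEE Trans. Inf. Theory*, 2019.

[26] M. Trosset, R. Mathar. On the existence of nonglobal minimizers of the stress criterion for metric multidimensional scaling. *Proc. ASA Statistical Computing Section*, 1997.

[27] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027.

[28] W. S. Torgerson. Multidimensional scaling: I. Theory and method. *Psychometrika*, 1952.

[29] I. Waldspurger. Phase retrieval with random Gaussian sensing vectors by alternating projections. *IEEE Trans. Inf. Theory*, 2018.

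[30] H. Yan et al. Achieving order-optimal matrix completion via nuclear norm minimization. arXiv:2612.05894.

## A Proofs for Section 4

### A.1 Properties of the Random Instance

**Lemma A.1.** *Let $\mu$ be round, $0<\varepsilon\le0.1$ and $\Delta\ge C_\varepsilon(d^2+\log n)$. With probability at least $1-n^{-2}$:*

- **(R1)** *$D_i\in(1\pm\varepsilon)\Delta$ for all $i$, and $\|A-p\mathbf 1\mathbf 1^T\|\le\lambda:=C\sqrt\Delta\le\varepsilon\Delta/d$.*
- **(R2)** *For $N=[n]$ and each $N=N(i)$, and all $a\in\mathbb R$ and $h\in\mathbb R^d$,*
$$\mathrm{avg}_{j\in N}(a+\langle h,z_j\rangle)^2\in(1\pm\varepsilon)(a^2+\omega|h|^2/d).$$
- **(R3)** *For all unit $u$ and all $i$,*
$$\sum_{j\in N(i)}\langle u,z_j\rangle^4\le\Big(\frac Cd+\varepsilon\Big)\frac\Delta d,\qquad\sum_{j\in[n]}\langle u,z_j\rangle^4\le\frac{Cn}{d^2}.$$

*If also $\Delta\ge C_{\varepsilon,d}\log n$, then on the same event:*

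- **(R4)** *The empirical law of the points in each $N(i)$ is within $\varepsilon$ of $\mu$ in $W_1$.*

*Proof.* For $np\ge\log n$ we have $\|A-\mathbb EA\|\le C\sqrt{np}$ with probability at least $1-n^{-3}$ [17, Theorem 5.2]. With the Chernoff bound, this gives (R1). Now condition on the graph.

The vectors $(1,\sqrt{d/\omega}\,z_j)$ are isotropic, with an absolute sub-Gaussian constant. A matrix with $k$ such independent rows has singular values $\sqrt k\pm(C\sqrt d+t)$ with probability at least $1-2e^{-ct^2}$ [27, Theorem 5.39]. This gives (R2).

For unit $u$, the variable $g=\langle u,z\rangle$ satisfies $|g|\le1$, and its even moments are at most those of $N(0,1/d)$. So
$$\mathbb Ee^{dg^4/4}\le1+\tfrac d4\,\mathbb E\,g^4e^{dg^2/4}\le1+C/d .$$
Markov's inequality and a $1/2$-net give $\sup_u\sum_N\langle u,z_j\rangle^4\le C(|N|/d^2+1+(\log n)/d)$. This implies (R3).

For (R4), apply Hoeffding's inequality to a finite $\varepsilon/3$-net of the 1-Lipschitz functions on the unit ball that vanish at $0$. ∎

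In Section 4 we take $\varepsilon$ small in terms of $\mu$. We record several consequences of the lemma.

By (R1), the eigenvalues of $L$ on $\mathbf 1^\perp$ lie in $[\Delta/2,3\Delta]$. Call $X$ **bounded** if
$$\|X-\mathbf 1\bar x^T\|_F\le6\sqrt n, \tag{6}$$
where $\bar x$ is its centroid. The rows of $L_bX$ have norm at most $\sqrt5D_i\le2.5\Delta$. Hence every $\Gamma(X)$ is bounded, and so is every $X$ with $\|KX\|_F\le1$. Every $X$ with $\sigma\le1$ is also bounded, since $\sum_E|x_{ij}|^2\le2\sigma+2\sum_E\delta^2$. A bounded $X$ has $\sigma\le Cn\Delta$.

For vectors $\phi_i,\psi_j$ in any inner product space, (R1) gives the mixing bound used in [2]:
$$\Big|\sum_{i,j}(A_{ij}-p)\langle\phi_i,\psi_j\rangle\Big|\le\lambda\Big(\sum_i|\phi_i|^2\Big)^{1/2}\Big(\sum_j|\psi_j|^2\Big)^{1/2}. \tag{7}$$
Applying $A-p\mathbf 1\mathbf 1^T$ to the vector $(|h_j|-\bar m)_j$ gives
$$\sum_i(m_i-\bar m)^2\le C\|H\|_F^2/\Delta. \tag{8}$$

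For $U\subseteq[n]$, let $\widehat X_U$ and $\widehat Z_U$ be the restrictions of $X$ and $Z$ to $U$, each centered at its own centroid. If $|U^c|\le\beta n$ with $\beta\le1/4$, then
$$(1-\varepsilon-C\sqrt\beta)\frac{\omega n}dI\preceq\widehat Z_U^T\widehat Z_U\preceq(1+\varepsilon)\frac{\omega n}dI. \tag{9}$$
To see this, write $|\widehat Z_Uu|^2=\min_a\sum_U(a+\langle u,z_j\rangle)^2$ and use (R2). By (R3) and Cauchy–Schwarz, the omitted terms sum to at most $2\beta na^2+C\sqrt\beta\,n/d$.

Finally, we use [23, Lemma 5.4]. If $Y,W$ have $d$ columns and $W$ has full column rank, then
$$\min_{O\in O(d)}\|YO-W\|_F^2\le\frac{\|YY^T-WW^T\|_F^2}{2(\sqrt2-1)\,\lambda_{\min}(W^TW)}. \tag{10}$$

### A.2 Proof of the Initialization Step

*Proof of Theorem 4.1.* Step 1 is classical scaling [28]. We have $|z_{ij}|^2=\langle\phi_i,\psi_j\rangle$ for
$$\phi_i=(|z_i|^2,1,\sqrt2z_i),\qquad\psi_j=(1,|z_j|^2,-\sqrt2z_j),$$
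and these vectors have norm at most $2$. Apply (7) to $u_i\phi_i$ and $v_j\psi_j$ for unit $u,v\in\mathbb R^n$. This shows that $-\frac12J\widehat DJ$ is within $2\lambda/p$ of $JZZ^TJ$ in operator norm.

By Weyl's inequality, the truncation in Step 1 adds at most $2\lambda/p$. The difference has rank at most $2d$, so
$$\|XX^T-JZZ^TJ\|_F^2\le Cdn^2/\Delta.$$
By (9) and (10), $\mathrm{dist}(X^0,Z)^2\le Cnd^2/\Delta$. Finally, $|r_{ij}-\delta_{ij}|\le|h_{ij}|$, so $\sigma(X^0)\le3\Delta\,\mathrm{dist}(X^0,Z)^2$. ∎

### A.3 Proof of the Growth and Gradient Bounds

Set
$$a_i=|x_i|^2-|z_i|^2,\qquad\alpha_{ij}=a_i-2\langle h_i,z_j\rangle,\qquad q_{ij}=-2\langle h_i,h_j\rangle.$$
The error in a squared distance is then
$$M_{ij}:=r_{ij}^2-\delta_{ij}^2=\alpha_{ij}+\alpha_{ji}+q_{ij}.$$

**Lemma A.2.** *Suppose that $|x_i|\le R$ for all $i\in U$. Let $G=\widehat X_U\widehat X_U^T-\widehat Z_U\widehat Z_U^T$. Then*
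$$2\sum_{E(U)}M_{ij}^2\ge4p\|G\|_F^2+2p|U|\sum_UG_{ii}^2-C\varepsilon\Delta\sum_U\Big(a_i^2+\frac{|h_i|^2}d\Big)-C_R\lambda\big(\|H_U\|_F^2+|U^c|\big).$$

*Proof.* On $U\times U$ we have $M=g\mathbf 1^T+\mathbf 1g^T-2G$, where $g=\mathrm{diag}\,G$. Since $G\mathbf 1=0$,
$$\sum_{U\times U}M_{ij}^2\ge4\|G\|_F^2+2|U||g|^2.$$
It remains to bound $\sum_{U\times U}(A_{ij}-p)M_{ij}^2$.

Write $\alpha_{ij}=\langle(a_i,-2h_i),(1,z_j)\rangle$. For $i\in U$, the first vector has norm at most $C_R|h_i|$, and $|h_i|\le R+1$. Expand $M_{ij}^2$. By taking tensor products, every term other than $\alpha_{ij}^2$ and $\alpha_{ji}^2$ becomes $\langle\phi_i,\psi_j\rangle$ with $|\phi_i|\le C_R|h_i|$ and $|\psi_j|\le C_R|h_j|$. By (7), these terms contribute at most $C_R\lambda\|H_U\|_F^2$ in absolute value.

For each $i$, (R1) and (R2) give
$$\Big|\sum_{j\in[n]}(A_{ij}-p)\alpha_{ij}^2\Big|\le C\varepsilon\Delta(a_i^2+|h_i|^2/d).$$
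Sum over $i\in U$. By (7), removing the terms with $j\notin U$ costs at most $C_R\lambda\|H_U\|_F|U^c|^{1/2}$. The term $\alpha_{ji}^2$ is symmetric. ∎

**Lemma A.3.** *Let $\varepsilon$ be below an absolute constant. Every bounded $X$ has a rigid copy that satisfies (4) and $\|X\|_F\le16\sqrt n$. If all $|z_i|=1$, this copy also satisfies*
$$\sum_i(|x_i|-1)^2\le C\sigma/\Delta. \tag{11}$$

*Proof.* Let $U=\{i:|x_i-\bar x|\le R\}$. By (6), $|U^c|\le36n/R^2$. Fix an absolute constant $R\ge60$ so large that (9) gives $\widehat Z_U^T\widehat Z_U\succeq\frac n{8d}I$.

Move $X$ rigidly so as to minimize $\|H_U\|_F$. Then $X$ and $Z$ have the same centroid $\bar z_U$ on $U$. By (6), $|\bar x|\le10$. Hence $\|X\|_F\le16\sqrt n$ and $\bar m\le17$. Also $|x_i|\le R+10$ on $U$, and $|h_i|\ge49$ off $U$.

Average the inequality $|x_i|\le|x_j|+r_{ij}$ over $j\in N(i)$. This gives
$$|h_i|\le5+m_i+\mathrm{avg}_j|r_{ij}-\delta_{ij}|.$$
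For $i\notin U$ it follows that $|h_i|/2\le|m_i-\bar m|+\mathrm{avg}_j|r_{ij}-\delta_{ij}|$. Square, sum, use (8), and absorb the term $C\|H_{U^c}\|_F^2/\Delta$. We get
$$|U^c|\le\|H_{U^c}\|_F^2\le C(\|H_U\|_F^2+\sigma)/\Delta. \tag{12}$$

By (10), $p\|G\|_F^2\ge c\Delta\|H_U\|_F^2/d$. Moreover $G_{ii}=a_i-2\langle h_i,\bar z_U\rangle$, and $|\bar z_U|^2\le C/d$ by (R2). So the two positive terms in Lemma A.2 sum to at least $c\Delta\sum_U(a_i^2+|h_i|^2/d)$.

On $E(U)$ we have $|M|\le C|r-\delta|$. Using (12) and $\lambda\le\varepsilon\Delta/d$ to absorb the errors in Lemma A.2, we obtain
$$\Delta\sum_U\big(a_i^2+|h_i|^2/d\big)\le C\sigma.$$
Now (12) gives $\|H_{U^c}\|_F^2\le C\sigma/\Delta$, which proves (4). If $|z_i|=1$, then $||x_i|-1|\le\min(|a_i|,|h_i|)$, which proves (11). ∎

**Lemma A.4.** *Let $c_1=1/(112C_1)$. Suppose that each $i$ has at most $c_1\Delta/d$ neighbors with $|z_{ij}|\le\rho$. If (4) holds and all $r_{ij}>0$, then (5) holds with $\eta^2=c_1\rho^2/d$.*

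In Section 4 the hypothesis holds with $\rho$ depending only on $\mu$. Since $\mu$ has no atoms, we can choose $\rho$ so that every ball of radius $2\rho$ has mass at most $c_1/(4d)$. We then use (R4) with $\varepsilon\le c_1\rho/(4d)$.

*Proof.* For an edge $ij$, let $\varphi$ be the angle between $(x_{ij},\tau)$ and $(z_{ij},\tau)$. With $\mathcal N=\sum_E\delta^2(1-\cos\varphi)^2$, we have
$$\langle KX,H\rangle=\sum_E(r-\delta)(r-\delta\cos\varphi)\ge\frac\sigma2-\frac{\mathcal N}2 .$$
As in [22, Lemma A.7], the triangle inequality shows that the two normalized vectors differ by at most $2\min(1,|h_{ij}|/\delta)$. Therefore
$$\mathcal N\le4\sum_E|h_{ij}|^2\min(1,|h_{ij}|^2/\delta^2).$$
We split this sum into three parts.

- Edges with $|z_{ij}|\le\rho$ contribute at most $8c_1(\Delta/d)\|H\|_F^2$.
- Other edges with $|h_i|,|h_j|\le\eta$ contribute at most $48c_1(\Delta/d)\|H\|_F^2$.
- The remaining edges contribute at most $18\Delta\sum_{|h_i|>\eta}|h_i|^2$.

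By (4), the first two parts total at most $\sigma/2$. ∎

### A.4 Proof of Lemma 4.4

Suppose that the lemma fails along a sequence with $\gamma\to0$. Conditions 1 and 2 keep $x$ bounded. Pass to a subsequence on which $x$ and $z$ converge, and use the same letters for the limits. Then $x\ne z$.

For $y\sim\mu$ put $r=|x-y|$, $\delta=|z-y|$, $b=\delta/r$ and $e=(x-y)/r$. The empirical law of $(z_j,x_j)$ converges weakly to that of $(y,y)$, and $\mathrm{avg}_jx_j\to0$. Also $\mu(\{x\})=0$. Condition 2 passes to the limit because $\delta_je_j$ is bounded. Condition 3 passes to the limit by Fatou's lemma. Thus
$$\mathbb E(r-\delta)e=0,\qquad 1-\mathbb Eb+\mathbb E\,b\langle e,v\rangle^2\ge0\quad\text{for all unit }v. \tag{13}$$
Summing over an orthonormal basis gives $\mathbb Eb\le2$. The first equation can therefore be written as
$$(1-\mathbb Eb)\,x=-\mathbb E\,by. \tag{14}$$

*Step 1: $x$ and $z$ lie on a line through the origin.* Let $v$ be a unit vector orthogonal to $x$. Reflection in $v^\perp$ preserves $\mu$ and $r$. It changes $\delta$ to a value $\delta'$ with $\delta^2-\delta'^2=-4\langle y,v\rangle\langle z,v\rangle$. So (14) gives
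$$0=\mathbb E\,b\langle y,v\rangle=-2\langle z,v\rangle\,\mathbb E\frac{\langle y,v\rangle^2}{r(\delta+\delta')}.$$
Hence $z\perp v$. In particular $x\ne0$, since otherwise $z=0=x$. Choose coordinates with $z=(s,0,\dots,0)$ and $x=(t,0,\dots,0)$, where $s\ge0$, and where $t>0$ if $s=0$.

*Step 2: $t$ is not negative.* Suppose that $t<0$, so that $s>0$. Let $\partial=y_1\partial_{y_2}-y_2\partial_{y_1}$ generate the rotations in the first two coordinates. Then $\partial\delta=sy_2/\delta$ and $\partial r=ty_2/r$, so
$$\partial(by_2)=by_1+\frac{sy_2^2}{\delta r}-\frac{tb\,y_2^2}{r^2}.$$
Each term is integrable, because $\mathbb Eb<\infty$ and $|y_2|\le\min(r,\delta)$.

The circular orbit through $x$ has $\mu$-measure zero, since otherwise $\mathbb Eb=\infty$. On every other orbit $by_2$ is Lipschitz. Hence $\mathbb E\,\partial(by_2)=0$. Combining this with the first coordinate of (14) gives
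$$t\Big(1-\mathbb Eb+\mathbb E\,\frac{by_2^2}{r^2}\Big)=s\,\mathbb E\frac{y_2^2}{\delta r}>0.$$
The bracket is nonnegative by (13), which contradicts $t<0$.

*Step 3: $t=s$.* For $u>0$ let
$$c_u(y)=\frac{u-y_1}{\sqrt{(u-y_1)^2+y_2^2+\dots+y_d^2}}.$$
The first coordinate of $e$ is $c_t$, and $r-\delta=\int_s^tc_u\,du$. So (13) gives $\int_s^t\mathbb E[c_uc_t]\,du=0$.

Pair each $y$ having $y_1>0$ with its reflection $y'$ in the first coordinate. Almost surely $c_u(y')>|c_u(y)|$ for all $u>0$. Hence $\mathbb E[c_uc_t]>0$ for all $u>0$. This forces $t=s$, which contradicts $x\ne z$. ∎

## B Proofs for Section 5

Here all $|z_i|=1$. We fix a small absolute constant $\kappa$ and set $\gamma=\kappa^8$. We then take $\varepsilon$, $\tau_0$ and $1/d_0$ sufficiently small in terms of $\kappa$. The constants $C,c$ in this appendix do not depend on these choices.

Put $\nu=n/d$ and $s_{ij}=\langle z_i,z_j\rangle$. By (R3),
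$$\sum_{j\in N(i)}\langle u,z_j\rangle^4\le\gamma^2\Delta/d\quad\text{for all unit }u. \tag{15}$$
If $|z_{ij}|\le1$, then $s_{ij}\ge1/2$. So each vertex has at most $\gamma\Delta/d$ such edges. Lemma A.4 therefore applies with $\rho=1$, and the proof of Theorem 4.2 holds under $\Delta\ge C(d^2+\log n)$.

Parts 2 and 3 of Theorem 5.1 follow from part 1 as in the proof of Theorem 4.5. It remains to exclude a nearly critical $X$ with $\sigma>1$.

### B.1 A Tail Bound

**Lemma B.1.** *There is $\theta\le C\log(1/\kappa)$ such that the following holds with probability at least $1-n^{-2}$. For every orthogonal projector $Q$ on $\mathbb R^d$ of rank $m\ge1$,*
$$\sum_i\Big(|Qz_i|-\sqrt{\theta m/d}\Big)_+^4\le\kappa^2mn/d^2 .$$

*Proof.* Fix $m$ and a set $B$ of $k$ rows. The function $\max_Q\|Z_BQ\|_F$ is 1-Lipschitz in $Z_B$. Its mean is at most $\sqrt m\,\mathbb E\|Z_B\|\le C\sqrt{m(k+d)/d}$.

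On a product of spheres, a 1-Lipschitz function exceeds its mean by $t$ with probability at most $e^{-cdt^2}$ [15]. Take $t^2=Ck\log(en/k)/d$ and a union bound over $B$, $k$ and $m$. Then, for every $Q$, the $k$-th largest of the numbers $|Qz_i|^2$ is at most
$$C\Big(\frac md+\frac mk+\frac{\log(en/k)}d\Big).$$
These numbers are also at most $1$. For $\theta\ge2C$, the sum in the lemma is therefore at most
$$2\sum_k\min(1,Cm/k)^2+\frac2{d^2}\sum_k\big(C\log(en/k)-\theta/2\big)_+^2\le Cm+Ce^{-c\theta}\frac n{d^2}.$$
This suffices, because $n/d^2\ge\Delta/d^2$ is large in terms of $\kappa$. ∎

### B.2 Upper and Lower Bounds on the Stress

Suppose that $X$ is nearly critical with $\sigma>1$. Position it as in Lemma A.3. Define
$$S=\sum_E(1+b)(r-\delta)^2=\sum_E(1-b)M=\langle K,XX^T-ZZ^T\rangle.$$
Then $S\ge\sigma$. Call an edge **short** if $\delta<1$, and let $S_0$ be the part of $S$ that comes from short edges. Each vertex has at most $\gamma\Delta/d$ short edges.

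Let $F=Z-XT-\mathbf 1t^T$, where $\|T\|\le2/\sqrt\kappa$. Since $K\mathbf 1=0$ and $\|KX\|_F\le\xi$,
$$|S+\langle K,FF^T\rangle|\le C\xi\sqrt n/\kappa\le\gamma\sigma. \tag{16}$$

For $\zeta\in\mathbb R^n$, sum the Hessian condition over $V=\zeta v^T$, where $v$ runs through an orthonormal basis. Since $|e|\le1$,
$$\sum_E\big(d-(d-1)b\big)\zeta_{ij}^2\ge-d\xi|\zeta|^2.$$
First take $\zeta$ to be the indicator of a vertex. Then take the columns of $Z$, and use (16) with $T=0$. These two choices give
$$\sum_{j\in N(i)}b_{ij}\le(1+3/d)D_i,\qquad\sigma\le Cn\Delta/d. \tag{17}$$

From now on let $U=\{i:||x_i|-1|\le\gamma\}$. By (11),
$$\sum_{i\notin U}(1+|x_i|^2)\le\frac{C\sigma}{\gamma^2\Delta}. \tag{18}$$
In particular $|U^c|\le Cn/(\gamma^2d)$. Write $Y=\widehat X_U$, $\widehat Z=\widehat Z_U$ and $G=YY^T-\widehat Z\widehat Z^T$. By (9), the eigenvalues of $\widehat Z^T\widehat Z$ lie in $(1\pm\gamma)\nu$.

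**Lemma B.2.** *There is a diagonal matrix $\Lambda\succeq\frac\Delta{2d}I$ such that $K+\Lambda\succeq0$. Moreover, if $R\ge1$ and the rows of a matrix $F$ satisfy $|f_i|\le R(1+|x_i|)$, then*
$$\langle\Lambda,FF^T\rangle\le\Big(\frac12+C\gamma\Big)\frac\Delta d\|F\|_F^2+R^2\gamma\sigma.$$

*Proof.* Let $\hat x_i=x_i/|x_i|$, or any unit vector if $x_i=0$. Put $P_i=I-\hat x_i\hat x_i^T$. For $\zeta\in\mathbb R^n$, apply the Hessian condition to the matrix with rows $\zeta_iP_iv$, and sum over an orthonormal basis of vectors $v$.

With $\Xi=\zeta_iP_i-\zeta_jP_j$ and $c_{ij}=\langle\hat x_i,\hat x_j\rangle$, we have
$$\|\Xi\|_F^2=(d-1)\zeta_{ij}^2+2(1-c_{ij}^2)\zeta_i\zeta_j.$$
Therefore
$$(d-1)\zeta^TK\zeta+\sum_E\Big[2(1-b)(1-c_{ij}^2)\zeta_i\zeta_j+b|\Xi e|^2\Big]+d\xi|\zeta|^2\ge0.$$
The bracket is always at most $(1+3b)(\zeta_i^2+\zeta_j^2)$.

Call an edge **typical** if it lies in $E(U)$ and satisfies $|s_{ij}|\le\gamma$ and $|r-\delta|\le\gamma$. On a typical edge,
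$$b=1+O(\gamma),\quad c_{ij}=O(\gamma),\quad P_ie=-\hat x_j/\sqrt2+O(\gamma),\quad P_je=\hat x_i/\sqrt2+O(\gamma).$$
So there the bracket is at most $(\frac12+C\gamma)(\zeta_i^2+\zeta_j^2)$.

Suppose that vertex $i$ has $t_i$ atypical edges. By (17), their weights $b$ sum to at most
$$(1+3/d)D_i-(1-C\gamma)(D_i-t_i)\le C\gamma\Delta+t_i.$$
We may therefore take $\Lambda_{ii}=\big((\frac12+C\gamma)\Delta+Ct_i\big)/d$.

By (R2), at most $2\Delta/(d\gamma^2)\le\gamma\Delta$ edges at each vertex have $|s_{ij}|>\gamma$. At most $\sigma/\gamma^2$ edges in total have $|r-\delta|>\gamma$. The edges that meet $U^c$ are controlled by (18). Hence
$$\sum_it_i|f_i|^2\le\gamma\Delta\|F\|_F^2+CR^2\sigma/\gamma^2.$$
Dividing by $d\ge d_0$ completes the proof. ∎

**Lemma B.3.** $S-S_0\ge\frac p2\|G\|_F^2-C\sqrt\gamma\,\sigma$.

*Proof.* An edge contributes $M^2/(r(r+\delta))$ to $S$. We have $r(r+\delta)\le2\delta^2+\frac32M$ and $\delta^2=2+\tau^2-2s$, where $s=s_{ij}$. The inequality $1/u\ge2-u$ then gives
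$$\frac4{r(r+\delta)}\ge1-\frac38M-\tau^2-5|s|.$$
On a short edge the right side is nonpositive, since $M\ge-4$ and $s\ge1/2$. Thus
$$4(S-S_0)\ge\sum_{E(U)}\Big[M^2-\frac38M^3-(\tau^2+5|s|)M^2\Big]. \tag{19}$$

All remaining sums in this proof are over $E(U)$ unless marked otherwise. There, $M$, $q$ and $\ell:=\alpha_{ij}+\alpha_{ji}$ are bounded by absolute constants, and $\sum M^2\le C\sigma$. On $U$ we have $|a_i|\le3||x_i|-1|\le3\gamma$. So (4), (11), (R2) and (15) give
$$\sum\ell^2\le C\sigma,\qquad\sum\ell^4\le C\gamma^2\sigma.$$
Since $M^2\le C(|h_i|^2+|h_j|^2)$, (4) and (15) also give $\sum s^4M^2\le C\gamma^2\sigma$. By Hölder's inequality,
$$\sum|s|M^2\le C\sqrt\gamma\,\sigma,\qquad\sum|M^3-q^3|\le C\sum|\ell|(M^2+\ell^2)\le C\sqrt\gamma\,\sigma.$$

The remaining cubic term has a favorable sign when summed over all pairs:
$$\sum_{i,j\in U}q_{ij}^3=-8\Big|\sum_{i\in U}h_i^{\otimes3}\Big|^2\le0.$$
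So (7) gives $\sum q^3\le C\lambda\|H\|_F^2\le\gamma\sigma$.

Finally, Lemma A.2 with (4), (11) and (18) gives $\sum M^2\ge2p\|G\|_F^2-\gamma\sigma$. Substitute these bounds into (19). ∎

### B.3 Proof of Theorem 5.1

*Step 1: $X$ has nearly lost some dimensions.* Call a singular value of $Y$ **weak** if its square is below $\kappa\nu$. Let $m$ be the number of weak singular values. Let $\Pi$ project onto the left singular vectors of the other $d-m$. Put
$$T=(\Pi Y)^\dagger\widehat Z,\qquad F=Z-\mathbf 1\bar z_U^T-(X-\mathbf 1\bar x_U^T)T,\qquad\chi=\|\Pi^\perp\widehat Z\|_F^2/\nu,$$
where $\bar z_U$ and $\bar x_U$ are the centroids on $U$.

Then $\|T\|\le2/\sqrt\kappa$ and $|f_i|\le C\kappa^{-1/2}(1+|x_i|)$. The restriction of $F$ to $U$ is $\Pi^\perp\widehat Z$. Since $\Delta/d=p\nu$, (18) gives
$$\frac\Delta d\|F\|_F^2\le p\nu^2\chi+\gamma\sigma.$$

Define the seminorm $\|V\|_*^2=\langle K+\Lambda,VV^T\rangle$. By (16) and Lemma B.2,
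$$\|F\|_*^2+S\le\Big(\frac12+C\gamma\Big)p\nu^2\chi+C\kappa^7\sigma.$$
In particular $\sigma\le S\le p\nu^2\chi$. Lemma B.3 now gives
$$\|F\|_*^2+S_0\le\frac{p\nu^2}2\Big(\chi-\frac{\|G\|_F^2}{\nu^2}+C\kappa^4\chi\Big). \tag{20}$$

We bound the two parts of $\|G\|_F^2=\|G\Pi^\perp\|_F^2+\|G\Pi\|_F^2$. The matrix $YY^T\Pi^\perp$ is positive semidefinite with trace at most $\kappa\nu m$. So
$$\|G\Pi^\perp\|_F^2\ge\|\widehat Z\widehat Z^T\Pi^\perp\|_F^2-2\langle YY^T\Pi^\perp,\widehat Z\widehat Z^T\rangle\ge\nu^2\big((1-\gamma)\chi-3\kappa m\big).$$
Let $P$ project onto the column space of $\widehat Z$. Comparing ranks gives $\|P^\perp\Pi\|_F^2=\|\Pi^\perp P\|_F^2-m$. So
$$\|G\Pi\|_F^2\ge\|P^\perp YY^T\Pi\|_F^2\ge\kappa^2\nu^2\|P^\perp\Pi\|_F^2\ge\kappa^2\nu^2\big((1-\gamma)\chi-m\big).$$

For small $\kappa$, the right side of (20) is therefore at most $\frac12p\nu^2(4\kappa m-\kappa^2\chi/2)$. The left side is nonnegative. With $\Theta=p\nu^2m=\Delta nm/d^2$, we conclude that
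$$m\ge1,\qquad 1<\sigma\le S\le8\Theta/\kappa,\qquad\|F\|_*^2+S_0\le2\kappa\Theta. \tag{21}$$

*Step 2: $K$ is negative on a matrix with small row differences.* The rank of $T$ is at most $d-m$. Choose a projector $Q$ of rank $m$ with $TQ=0$. Then
$$FQ=(Z-\mathbf 1\bar z_U^T)Q,\qquad\|FQ\|_*\le\|F\|_*.$$

Let $w_i'$ be $Qz_i$ minus its projection onto the ball of radius $\sqrt{\theta m/d}$. Let $W'$ have rows $w'_i$, and put $W=FQ-W'$. Projection onto a ball is a contraction, so
$$|w_{ij}|^2\le\min(4\theta m/d,\ \delta_{ij}^2). \tag{22}$$
By Lemma B.1 and Cauchy–Schwarz,
$$\sum_E|w'_{ij}|^4\le C\kappa^2\Theta,\qquad\|W'\|_F^2\le\kappa m\nu.$$
Since $(1-\gamma)m\nu\le\|FQ\|_F^2\le Cm\nu$, it follows that $0.8\,m\nu\le\|W\|_F^2\le Cm\nu$.

On edges that are not short, $1-b\le|r-\delta|$. On short edges, $1-b\le1$. Hence, by Lemma B.2 and (21),
$$\|W'\|_*^2\le\sqrt\sigma\Big(\sum_E|w'_{ij}|^4\Big)^{1/2}+\frac{2\Delta}d\|W'\|_F^2+\gamma\sigma\le C\sqrt\kappa\,\Theta.$$
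The triangle inequality gives $\|W\|_*^2\le C\sqrt\kappa\,\Theta$. Since $\Lambda\succeq\frac\Delta{2d}I$,
$$\langle K,WW^T\rangle\le C\sqrt\kappa\,\Theta-0.4\,\Theta\le-\Theta/4.$$

*Step 3: moving into the weak directions gives negative curvature.* Let $v_1,\dots,v_m$ be the weak right singular vectors of $Y$, and let $Q'$ project onto their span. Apply the Hessian condition to $\zeta v_k^T$, where $\zeta$ is a column of $W$. Sum over the columns and average over $k$. The slack $\xi\|W\|_F^2$ is negligible, because $\Theta\ge\kappa/8$. We obtain
$$\frac\Theta5\le\frac1m\sum_Eb\,|Q'e|^2\,|w_{ij}|^2. \tag{23}$$

We split the edges into four classes and bound the right side using (21) and (22).

- **Short edges.** Those with $b\le2$ contribute at most $4\gamma(\Delta/d)\|W\|_F^2\le C\gamma\Theta$. If $b>2$, then $b\delta^2\le4b(r-\delta)^2$. So these edges contribute at most $4S_0\le8\kappa\Theta$.
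- **Other edges with $r<1/2$.** Here $b\le4b(r-\delta)^2$. They contribute at most $16\theta S/d\le\kappa\Theta$.
- **Remaining edges that meet $U^c$.** Here $b\le5$. By (18), they contribute at most $C\theta\sigma/(\gamma^2d)\le\kappa\Theta$.
- **Remaining edges in $E(U)$.** Here $b|Q'e|^2\le20|Q'x_{ij}|^2$. They contribute at most $C(\theta/d)\Delta\|YQ'\|_F^2\le C\theta\kappa\Theta$.

The total is at most $C\kappa\log(1/\kappa)\,\Theta$. For small $\kappa$ this contradicts (23). Hence no nearly critical configuration has $\sigma>1$. ∎
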